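# On the Accuracy of the Particle Criterion for Observer Trajectory Planning when the Importance Weights Collapse

Claude

*Autonomous unpublished manuscript*

**Abstract**

The stochastic approximation algorithm of Singh, Kantas, Vo, Doucet and Evans plans an observer's trajectory by minimising an expected posterior variance computed from $L$ fixed prior samples. With an accurate sensor the importance weights collapse onto one sample, and we ask what the algorithm is then optimising. We assume Gaussian noise, a target described by $d\ge2$ parameters, a positive Lipschitz prior density on a convex polytope, and a smooth bi-Lipschitz observation map. With high probability, the particle criterion and its gradient then differ from the exact ones by at most $L^{-1/d}$ times the exact criterion, up to a constant and logarithmic factors. The bound is uniform in the noise level, the number of observations and the design, and the exponent is sharp. For bearings-only tracking, it applies when the target position is affine in the parameters, the observer stays separated from the target, and the Fisher information is uniformly non-singular. We also show that the criterion can fail when the quantity of interest is not observable.

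## 1 The Particle Criterion and its Accuracy

In the observer trajectory planning (OTP) method of [15, 16], $L$ particles are drawn once from the prior. Observations are simulated from the true model, the particles are reweighted, and the expected weighted variance of a test function is minimised. The convergence result of [15] concerns this particle criterion, and leaves open its relation to the exact one. There is reason for doubt. An accurate sensor or a long horizon puts almost all the weight on one particle, so the weighted variance is typically almost zero.

We show that for an observable target the *expected* weighted variance is nevertheless correct, with a number of particles that does not depend on the noise. This section states the result and proves it for the criterion. Section 2 gives its limits, Section 3 applies it to OTP, and Section 4 proves the estimate for the gradient.

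**Notation 1** *Euclidean and operator norms are denoted by $|\cdot|$, and $D$ is the derivative in the state. A dot denotes the derivative in a scalar design parameter $\theta$. The distance $W_\infty(\mu,\pi)$ is the least $h$ for which some coupling $(Z,Z')$ of $\pi$ and $\mu$ has $|Z-Z'|\le h$ almost surely. The positive constants $c,C$ may change from line to line. They depend only on $K,p,\psi,\kappa$ below, and on an exponent $k$ where one appears.*

Consider the model
$$Y=g_\theta(X)+\sigma V,\qquad X\sim\pi,\qquad V\sim\mathcal N(0,I_N),\tag{1}$$
with $X$ and $V$ independent. For a probability measure $\mu$ on the state space, define
$$\mu^y(dz)\propto e^{-|y-g_\theta(z)|^2/2\sigma^2}\mu(dz),\qquad J_\mu=E\{\mathrm{Var}_{\mu^Y}(\psi)\}.\tag{2}$$
The law of $Y$ is always given by (1). Thus $J=J_\pi$ is the exact criterion. When $\mu$ is the empirical measure of the particles, $J_\mu$ is the criterion of [15, eqn. (25)].

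**Assumption 1** The set $K\subset R^d$, $d\ge2$, is a compact convex polytope with non-empty interior. The prior $\pi$ is supported on $K$ and has a strictly positive Lipschitz density $p$ there. The function $\psi\in C^2(K)$ is not constant.

**Assumption 2** The map $(\theta,x)\mapsto g_\theta(x)\in R^N$ is $C^3$. At the value of $\theta$ considered, $g=g_\theta$ satisfies, for all $x,x'\in K$,
$$|g(x)-g(x')|\ge\kappa^{-1}|x-x'|,\qquad |Dg|,\ |D^2g|,\ |D\dot g|,\ |D^2\dot g|\le\kappa .$$

**Theorem 2** *Let Assumptions 1 and 2 hold. There are positive constants $h_0,C_1,C$, depending only on $K,p,\psi,\kappa$, with the following property. Let $\mu$ be a probability measure on $K$ with $W_\infty(\mu,\pi)\le h\le h_0$, and let $\sigma>0$ be arbitrary.*

*(a) We have $|J_\mu-J|\le Ch\,J$.*

*(b) Suppose that $\mu$ is uniform on $L$ distinct points, and that any two of them which both lie within $C_1h$ of $\partial K$ are at least $C_1h^2$ apart. Then*
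$$|\dot J_\mu-\dot J|\le Ch\,(Lh^d)^3J .$$

The conditions on $\mu$ involve neither $\sigma$ nor the particular $g$, so one set of particles serves all these models.

**Corollary 3** *Let Assumption 1 hold, fix $\kappa$, and let $\mu$ be the empirical measure of $L$ independent samples from $\pi$. Set $\alpha=3/4$ if $d=2$, $\alpha=1/d$ if $d\ge3$, and*
$$\epsilon_L=CL^{-1/d}(\log L)^{\alpha},\qquad \epsilon_L'=CL^{-1/d}(\log L)^{(3d+1)\alpha}.$$
*For large $L$, with probability at least $1-\epsilon_L'$, the bounds*
$$|J_\mu-J|\le\epsilon_LJ,\qquad |\dot J_\mu-\dot J|\le\epsilon'_LJ\tag{3}$$
*hold simultaneously for all $N$, all $\sigma>0$ and all $g$ satisfying Assumption 2.*

**Proof.** We use [7, Theorem 1.1]. For a density bounded above and below on a bounded connected Lipschitz domain, it gives $W_\infty(\mu,\pi)\le h:=CL^{-1/d}(\log L)^\alpha$ outside an event of probability $O(L^{-2})$. By a union bound over pairs, the condition in (b) fails with probability at most $CL^2\cdot h\cdot h^{2d}=Ch(Lh^d)^2$. Now apply Theorem 2. ■

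The existing theory of importance sampling points the other way. To approximate the posterior itself, $L$ must grow with its divergence from the prior [1, 4]. In linear Gaussian models observed in $d$ directions, this means $L$ of order $\sigma^{-d}$ [13]. The deterioration of prior sampling at small noise is also analysed in [14], and weight collapse in [3]. Averaging the usual error bounds over the observations does not remove the dependence on the noise [9].

The closest work on the criterion (2) is [11]. It reports that nested importance sampling deteriorates at small noise, and replaces it by a regression estimator. Theorem 2 shows that under our assumptions the particle criterion itself has no such deterioration. We know of no earlier noise-uniform relative bound for it or its gradient.

Several ingredients are classical. The identity between a posterior covariance and the derivative of a posterior mean is due to Hatsell and Nolte [10]. We integrate it by parts in the manner of Stein [17] and of the van Trees inequality [8]. For linear $g$ and $\psi$, its zero-noise limit is akin to the sum rule for Voronoi faces in [5]. Integrals of products of weights near cell interfaces also occur in entropic optimal transport [2, 6], for a fixed set of atoms. Here their dependence on the atoms has to be controlled.

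### 1.1 Two estimates for the posterior

Fix $x\in K$ and $V$, and let $y=g(x)+\sigma V$. Then $\mu^y(dz)\propto e^{\ell(z)/\sigma^2}\mu(dz)$, where
$$\ell(z)=-\tfrac12|g(z)-g(x)|^2+\sigma V\cdot(g(z)-g(x)).$$
We write $\langle\cdot\rangle$, Var, Cov and Cum for the mean, variance, covariance and third mixed central moment under $\mu^y$. Derivatives in $x$ or $\theta$ are taken with $V$ fixed. In Sections 1.1, 1.2 and 4, $E$ averages over $V$ only. Put
$$r=|z-x|,\qquad \Lambda=1+\sup_K|Dg^TV|+\sup_K|D\dot g^TV|,\qquad \delta=h+\sigma\Lambda .$$
The Gaussian process $(z,e)\mapsto V\cdot Dg(z)e$ on $K\times S^{d-1}$ has variance at most $\kappa^2$. Its canonical metric is at most $C$ times the Euclidean one, and the same holds with $\dot g$ in place of $g$. Dudley's entropy bound therefore gives
$$E\Lambda^k\le C\qquad\text{for each }k,\text{ uniformly in }N.$$
Throughout, $W_\infty(\mu,\pi)\le h\le1$. The case $\mu=\pi$, $h=0$ is allowed.

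**Lemma 4** *There is a constant $C_0\ge2$ such that, for $\sigma\le1$ and each $k\ge0$,*
$$\langle r^k1_{\{r\ge C_0\delta\}}\rangle\le C\sigma^k,\qquad \langle r^k\rangle\le C\delta^k .$$

**Proof.** We may assume $\delta\le\operatorname{diam}K$. By convexity of $K$,
$$\mu(r\le2\delta)\ge\pi(r\le\delta)\ge c\delta^d,$$
and $\ell\ge-C\delta^2$ on $\{r\le 2\delta\}$. If $t\ge C_0\delta$ with $C_0$ large, the shell $\{t\le r<2t\}$ has $\mu$-mass at most $Ct^d$. On this shell $\ell\le-r^2/2\kappa^2+\delta r\le-ct^2$. After increasing $C_0$, and since $\delta\ge\sigma$, its contribution to $\langle r^k\rangle$ is at most
$$C\sigma^k(t/\sigma)^{k+d}e^{-ct^2/\sigma^2}.$$
Summing over $t=2^jC_0\delta$ proves the first bound, which implies the second. ■

Say that a function $f$ of $z$ has *order* $k\ge1$ if
$$|f|\le C(r+\sigma\Lambda)^k,\qquad |\nabla f|\le C(r+\sigma\Lambda)^{k-1}.$$
Orders add under multiplication. The function $\bar\psi=\psi-\psi(x)$ has order 1, while $\ell$ and $\dot\ell$ have order 2.

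**Lemma 5** *Let $\sigma\le1$. Let $\Gamma_\mu$ be a product of posterior means of functions whose orders sum to $k$. Then $|\Gamma_\mu|\le C\delta^k$. If $h\le\sigma$, then also*
$$|\Gamma_\mu-\Gamma_\pi|\le Ch\,\sigma^{k-1}\Lambda^{k+1}.$$

**Proof.** The first bound follows from Lemma 4. For the second, take a coupling with $\Delta=Z'-Z$ and $|\Delta|\le h$. Let $\mu_t$ be the law of $Z_t=Z+t\Delta$, for $0\le t\le 1$. It is supported in $K$, and $W_\infty(\mu_t,\pi)\le h$. Weighting the coupling by $e^{\ell(Z_t)/\sigma^2}$, we get
$$\frac{d}{dt}\langle f\rangle=\langle\nabla f\cdot\Delta\rangle+\sigma^{-2}\mathrm{Cov}(f,\nabla\ell\cdot\Delta).\tag{4}$$
If $f$ has order $j$, Lemma 4 bounds this by $Ch(\delta^{j-1}+\sigma^{-2}\delta^{j+1})$. Since $\delta\le2\sigma\Lambda$, the product rule completes the proof. ■

### 1.2 Accuracy of the criterion

Let $G=Dg^TDg$, so that $G\ge\kappa^{-2}I$. Define
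$$u=G^{-1}\nabla\psi,\qquad v=Dg\,u,\qquad R(z)=\psi(z)-\psi(x)-v(x)\cdot(g(z)-g(x)).$$
We have $Dg^Tv=\nabla\psi$ identically in $\theta$. Hence $R$, $\dot R$ and their gradients vanish at $z=x$. Consequently $|\nabla R|+|\nabla\dot R|\le Cr$, and both functions have order 2.

Up to terms that do not depend on $z$, $\nabla_x\ell(z)=Dg(x)^Tg(z)$. Therefore
$$\sigma^2u\cdot\nabla_x\langle\psi\rangle=\mathrm{Cov}(\psi,v(x)\cdot g)=\mathrm{Var}(\psi)-\mathrm{Cov}(\psi,R).$$
Write $\langle\psi\rangle=\psi(x)+\langle\bar\psi\rangle$ and integrate against $\pi$. The divergence theorem gives, for every $\mu$,
$$\sigma^{-2}J_\mu=J^*+E\int\langle\bar\psi\rangle\,d\lambda+\sigma^{-2}E\int\mathrm{Cov}(\psi,R)\,d\pi,\tag{5}$$
where
$$J^*=\int\nabla\psi^TG^{-1}\nabla\psi\,d\pi,\qquad \lambda=-\operatorname{div}(pu)\,dx+p\,u\cdot n\,dS .$$
Here $dS$ is surface measure on $\partial K$ and $n$ is the outer normal. Both $\lambda$ and $\dot\lambda$ have bounded densities with respect to $dx+dS$, and $c\le J^*\le C$.

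Identity (5) explains the result. When the weights collapse, $x\mapsto\langle\psi\rangle$ is a staircase approximation of $\psi$. The variance is concentrated on the steps, where to first order it is $\sigma^2$ times the slope. The integrated slope hardly depends on how sharp the steps are.

**Proof of Theorem 2(a).** We first control the last term of (5) for $\sigma\le1$. Let $T=\langle|z-\langle z\rangle|^2\rangle$, and let $f$ satisfy $|\nabla f|\le Cr$. For two independent posterior draws $z,z'$,
$$|\psi(z)-\psi(z')|\,|f(z)-f(z')|\le C|z-z'|^2\max(r,r').$$
Splitting at $\max(r,r')=C_0\delta$ and using Lemma 4, we obtain
$$|\mathrm{Cov}(\psi,f)|\le C\delta T+C\sigma^3\le ChT+C(\sigma\Lambda)^3.\tag{6}$$
For the last step, either $\delta\le2h$, or else $\delta\le2\sigma\Lambda$ and we use $T\le C\delta^2$.

Apply (5) and (6) with $\psi$ replaced by each coordinate function, and sum. The finite quantity $\bar T=E\int T\,d\pi$ then satisfies $\bar T\le C\sigma^2+Ch\bar T$. For small $h_0$ this gives
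$$\bar T\le C\sigma^2.\tag{7}$$
Since $|\langle\bar\psi\rangle|\le C\delta$, equations (5)–(7) yield
$$|\sigma^{-2}J_\mu-J^*|\le C(h+\sigma),\qquad\sigma\le1.\tag{8}$$
Take $\mu=\pi$ and $h=0$ in (8). As $J$ is non-decreasing in $\sigma$, it follows that
$$J\ge c\min(\sigma,1)^2\qquad\text{for all }\sigma>0.\tag{9}$$
There are now three cases.

- If $\sigma\le h$, then (8), applied to $\mu$ and to $\pi$, gives $|J_\mu-J|\le Ch\sigma^2$.
- If $h\le\sigma\le1$, apply Lemma 5 to the last two terms of (5), which have total orders 1 and 3. Again $|J_\mu-J|\le Ch\sigma^2$.
- If $\sigma\ge1$, then $|\nabla\ell|/\sigma^2\le C\Lambda$, and (4) gives $|J_\mu-J|\le Ch$.

In each case (9) completes the proof. ■

## 2 Limits of the Result

We first show that the rate is correct.

**Proposition 6** *Let $\pi$ be uniform on $[0,1]^d$, let $\psi(x)=x(1)$, and let $g_\theta(x)=\theta x$ for $1\le\theta\le2$. For $L$ independent particles and large $L$,*
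$$E\sup_{\sigma,\theta}\frac{|J_\mu-J|}{J}\ge cL^{-1/d},\qquad E\sup_{\sigma,\theta}\frac{|\dot J_\mu-\dot J|}{J}\ge cL^{-1/d},$$
*where $E$ averages over the particles. For the centres of a fine regular grid of $L$ cubes, both suprema are of exact order $L^{-1/d}$.*

**Proof.** Here $R=0$, and $\lambda$ is carried by the faces $x(1)=0$ and $x(1)=1$. Take a point of one of these faces and its nearest particle, and measure the distance from that particle to the face. Let $\Delta_\mu$ be the integral of this distance over the two faces. As $\sigma\to0$, the posterior concentrates on the nearest particle, so (5) gives
$$\sigma^{-2}J\to\theta^{-2},\qquad \sigma^{-2}(J-J_\mu)\to\theta^{-2}\Delta_\mu .$$
The first supremum is therefore at least $\Delta_\mu$. Also $J\le\sigma^2$, because $Y(1)/\theta$ estimates $\psi(X)$ with mean square error $\sigma^2/\theta^2$. The mean value theorem on $[1,2]$ then bounds the second supremum below by $3\Delta_\mu/4$.

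For the grid, $\Delta_\mu=L^{-1/d}$, and Theorem 2 with $h=\sqrt d\,L^{-1/d}$ gives the upper bounds.

For independent particles, consider a point of a face at distance at least $1/4$ from the other faces. With probability bounded below, the distance to its nearest particle lies in $[cL^{-1/d},1/4]$. Given that distance, the direction is uniform on a hemisphere. Hence $E\Delta_\mu\ge cL^{-1/d}$. ■

Some form of observability is also needed. The next statement is a version of the familiar collapse phenomenon [3, 4], and does not use Assumptions 1 and 2.

**Proposition 7** *Fix $N$. Suppose that $\psi$ is bounded, that $g(X)$ has a density $f$ on $R^N$, and that $J_0=E\,\mathrm{Var}(\psi(X)\mid g(X))>0$. Then $J\ge J_0$ for all $\sigma$. However, for $L$ independent particles, $EJ_\mu\to0$ whenever $L\sigma^N\to0$.*

**Proof.** The first claim holds because $Y$ is a noisy version of $g(X)$.

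The weighted variance is at most a constant times $1-\max_iw_i$, where the $w_i$ are the importance weights. The observation $Y$ is independent of the particles, and its density tends to $f$ in $L^1$. It thus suffices to show that $\max_iw_i\to1$ in probability at each Lebesgue point $y$ with $f(y)>0$.

By passing to subsequences, we may take $L$ constant or $L\to\infty$. The first case is immediate, as the nearest particle is almost surely unique. In the second, let $t_1<t_2<\cdots$ be the ordered values of $L^{2/N}|g(z_i)-y|^2$, and put $\varepsilon=\sigma^2L^{2/N}\to0$. For $\varepsilon\le1/2$,
$$1-\max_iw_i\le e^{-(t_2-t_1)(1/(2\varepsilon)-1)}\,e^{t_1}\sum_je^{-t_j}.$$
Because $y$ is a Lebesgue point, $E\sum_je^{-t_j}$ stays bounded. For the same reason, $(t_1,t_2)$ converges in law to the first two points of a Poisson process with non-atomic intensity. The right side therefore tends to zero in probability. ■

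**Remark 8** *The weights do collapse in the setting of Theorem 2. Given $X$, $\log(w_j/w_i)$ is Gaussian with standard deviation $|g(z_i)-g(z_j)|/\sigma$. For fixed distinct particles and $\sigma\to0$, all these logarithms exceed $\sigma^{-1/2}$ in modulus with probability tending to one. Thus $\mathrm{Var}_{\mu^Y}(\psi)=o(\sigma^k)$ in probability for every $k$, although its mean is $(1+O(h))J$.*

*The mean is carried by rare observations, and this has a cost. For $\sigma\le1$, Lemma 4 gives $\mathrm{Var}(\psi)^2\le Ch^2\,\mathrm{Var}(\psi)+C(\sigma\Lambda)^4$. Hence*
$$E\{\mathrm{Var}_{\mu^Y}(\psi)^2\}\le C(1+h^2/\sigma^2)J^2 .$$
*Taking $h$ of order $\epsilon$, nested simulation estimates $J$ to relative error $\epsilon$, with any fixed confidence, using $O(\epsilon^{-d}(\epsilon^{-2}+\sigma^{-2}))$ likelihood evaluations up to logarithms. The power of $1/\sigma$ is 2 in every dimension.*

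## 3 Trajectory Planning Problem

Let the target position at epoch $n$ be $P_n(X)\in R^2$, where $P_n$ is affine and $X$ satisfies Assumption 1. This includes stationary targets, constant velocity targets, and manoeuvres described by finitely many spline coefficients. The observer is at $A_n$ and measures
$$Y_n=\beta_n(X)+\sigma_YV_n,\qquad \beta_n(x)=\operatorname{atan}\frac{b_n(x)(1)}{b_n(x)(2)},\qquad b_n(x)=P_n(x)-A_n .$$

Call $A_{1:N}$ *$\gamma$-admissible* if, for all $n$ and all $x\in K$,
$$|DP_n|\le\gamma,\qquad |b_n(x)|\le\gamma,\qquad |b_n(x)(2)|\ge\gamma^{-1},\qquad \frac1N\sum_{n=1}^N\nabla\beta_n(x)\nabla\beta_n(x)^T\ge\gamma^{-1}I .$$
The third condition is the separation used in [15, Proposition 15]. The fourth says that the Fisher information per bearing is non-singular.

**Proposition 9** *Fix $\gamma$, and allow the constants of Corollary 3 to depend on it. On the event of that corollary, the following hold for all $N$ and all $\sigma_Y>0$.*

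*(a) At every $\gamma$-admissible trajectory,*
$$|J_\mu-J|\le\epsilon_LJ,\qquad \sum_{n=1}^N|\nabla_{A_n}J_\mu-\nabla_{A_n}J|\le\epsilon_L'J .$$

*(b) A minimiser $\hat A$ of $J_\mu$ over any set of $\gamma$-admissible trajectories satisfies $J(\hat A)\le\frac{1+\epsilon_L}{1-\epsilon_L}\inf J$, the infimum being over the same set.*

*(c) Let $A_{1:N}=F(U)$, where $F$ is $C^1$, has $\gamma$-admissible values, and satisfies $|\partial A_n/\partial U|\le\gamma$ for all $n$. If $\liminf_k|\nabla(J_\mu\circ F)(U_k)|=0$, then*
$$\liminf_k|\nabla\log(J\circ F)(U_k)|\le\gamma\,\epsilon_L'.$$

**Proof.** Set $g=N^{-1/2}(\beta_1,\dots,\beta_N)$ and $\sigma=\sigma_Y/\sqrt N$. Move the observer along $A_n+\theta\dot A_n$, with $\max_n|\dot A_n|\le1$. The derivative bounds in Assumption 2 then hold with a constant depending only on $\gamma$.

For the lower bound, write $b=b_n(x)$ and $b'=b_n(x')$, and let $\times$ be the planar cross product. Since $P_n$ is affine,
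$$|\beta_n(x)-\beta_n(x')|\ge|\sin(\beta_n(x)-\beta_n(x'))|=\frac{|b\times b'|}{|b||b'|}=\frac{|b|}{|b'|}\,|\nabla\beta_n(x)\cdot(x'-x)| .$$
As $|b|/|b'|\ge\gamma^{-2}$, this gives $|g(x)-g(x')|\ge\gamma^{-5/2}|x-x'|$.

Part (a) follows from (3) by maximising over $\dot A_{1:N}$, and (b) follows from (a). For (c), the chain rule gives
$$|\nabla\log(J\circ F)|\le|\nabla(J_\mu\circ F)|/J+\gamma\epsilon'_L,$$
and $J$ is bounded below by (9). ■

The hypothesis on $U_k$ in (c) is the almost sure conclusion of [15, Proposition 14] for the two timescale algorithm. That result requires the step-size conditions of [15], boundedness of $F$ and its first two derivatives, and its conditions (42)–(45). Admissibility gives (42)–(44). It also gives (45) when each $P_n(X)(1)$ has positive variance. Part (c) then converts the conclusion into one about the exact criterion, with a tolerance independent of the sensor accuracy and the horizon. It makes no claim about the speed of the algorithm.

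**Example 10** *Take a constant velocity target, $P_n(x)=x_p+t_nx_v$, with $d=4$ and distinct times $t_n$. Suppose that the seven sequences*
$$1,\quad t_n,\quad t_n^2,\quad A_n(1),\quad t_nA_n(1),\quad A_n(2),\quad t_nA_n(2)$$
*are linearly independent. This is a manoeuvre condition of the classical kind [12]. If $\nabla\beta_n(x)\cdot\Delta=0$ for all $n$, then $A_n\times(\Delta_p+t_n\Delta_v)$ is a quadratic in $t_n$, which forces $\Delta=0$. By compactness, such a trajectory and a neighbourhood of it are admissible for some $\gamma$, provided the separation condition holds. For $N\ge7$ the independence holds for almost every trajectory, since it is the non-vanishing of a polynomial which is non-zero at $A_n=(t_n^3,t_n^5)$.*

The situation is different when process noise gives the $N$ target positions a compactly supported joint density on $R^{2N}$. The bearings then have a density and do not determine a position coordinate. Proposition 7 applies, so the particle criterion tends to zero when $L\sigma_Y^N\to0$, while the exact one does not.

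## 4 Proof of Theorem 2(b)

### 4.1 Reduction to two terms

For fixed $\sigma$, all the derivatives below are bounded by polynomials in $|V|$, so we may differentiate under $E$. Put $M=Lh^d$. The balls of radius $h$ about the particles cover $K$, so $M\ge c$.

If $\sigma\ge1$, use $\dot J_\mu=E\int\mathrm{Cum}(\psi,\psi,\dot\ell/\sigma^2)\,d\pi$. The functions $\ell/\sigma^2$, $\dot\ell/\sigma^2$ and their gradients are bounded by $C\Lambda$. Hence (4) gives $|\dot J_\mu-\dot J|\le Ch$, which suffices by (9).

For $\sigma\le1$, differentiate (5):
$$\sigma^{-2}\dot J_\mu=\dot J^*+E\int\langle\bar\psi\rangle\,d\dot\lambda+\sigma^{-2}E\int\mathrm{Cov}(\psi,\dot R)\,d\pi+I_1+I_2,\tag{10}$$
where
$$I_1=\sigma^{-2}E\int\mathrm{Cov}(\psi,\dot\ell)\,d\lambda,\qquad I_2=\sigma^{-4}E\int\mathrm{Cum}(\psi,R,\dot\ell)\,d\pi .$$
The four integrals have total orders $k=1,3,3,5$, and each carries the factor $\sigma^{1-k}$. If $h\le\sigma$, Lemma 5 gives $|\dot J_\mu-\dot J|\le Ch\sigma^2$, as required.

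From now on let $\sigma\le h$. For $\pi$, all four integral terms are $O(\sigma)$ by Lemma 5. For $\mu$, the first two are $O(h)$ by Lemma 4, (6) and (7). It remains to prove
$$|I_1|+|I_2|\le ChM^3.\tag{11}$$
On the event $\sigma\Lambda>h$ we have $\delta\le2\sigma\Lambda$, so Lemma 5 shows that this event contributes $O(\sigma)$ to $I_1$ and $I_2$. We may therefore restrict both expectations to $\{\sigma\Lambda\le h\}$. Set $H=2C_0h$. On this event Lemma 4 gives
$$\langle r^k1_{\{r\ge H\}}\rangle\le C\sigma^k.\tag{12}$$

### 4.2 Integrals of products of weights

Let $z_1,\dots,z_L$ be the particles and $w_i=w_i(x,V)$ their weights. A subscript $i$ on a function of $z$ means evaluation at $z_i$. Put $d_{ij}=|z_i-z_j|$. Let $K_{ij}$ and $K_{ijk}$ be the convex sets of points of $K$ lying within $2H$ of each of the indicated particles.

**Lemma 11** *If $C_1$ is large and $h_0$ is small, then for distinct $i,j,k$,*
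$$\int_{K_{ij}}w_iw_j\,dx\le\frac{C\sigma^2H^{d-1}}{d_{ij}},\tag{13}$$
$$E\int_{K_{ij}\cap\partial K}w_iw_j\,dS\le\frac{C\sigma^2H^{d-1}}{d_{ij}^2},\tag{14}$$
$$E\int_{K_{ijk}}w_iw_jw_k\,dx\le\frac{C\sigma^4H^{d-1}}{d_{ij}d_{ik}d_{jk}}.\tag{15}$$

**Proof.** We may assume that the sets are non-empty, so the distances involved are at most $4H$. Put
$$a=|g_j-g_i|,\qquad e=(g_j-g_i)/a,\qquad s(x)=e\cdot(g(x)+\sigma V-g_i)-a/2 .$$
Then $a$ is comparable to $d_{ij}$. Since $\log(w_j/w_i)=as/\sigma^2$, we have $w_iw_j\le e^{-a|s|/\sigma^2}$.

*Proof of (13).* On $K_{ij}$, the derivative of $s$ in the direction of $z_j-z_i$ is at least $\kappa^{-1}-CH\ge c$. Integrating along lines in this direction gives
$$\int_{K_{ij}}e^{-t|s|}dx\le CH^{d-1}/t,\qquad t>0.\tag{16}$$
Take $t=a/\sigma^2$.

*Proof of (14).* Take $C_1\ge4C_0$. If $K_{ij}$ meets $\partial K$, the hypothesis of Theorem 2(b) gives $a\ge\kappa^{-1}C_1h^2$. Fix a facet with outer normal $n$, and let $Q$ be its intersection with $K_{ij}$. The area of $Q$ is at most $CH^{d-1}$.

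The event $|\sigma e\cdot V|>a/8$ has probability at most $64\sigma^2/a^2$, so its contribution is as claimed. Outside it, $s(z_i)\le-3a/8$ and $s(z_j)\ge3a/8$. If $|s|\ge a/8$ throughout $Q$, then the integrand is at most $8\sigma^2/a^2$, and again we are done.

Otherwise choose $x_0\in Q$ with $|s(x_0)|<a/8$, and write $\nabla s(x_0)=\tau+\nu n$ with $\tau\perp n$. By convexity, $n\cdot(z_i-x_0)\le0$ and $n\cdot(z_j-x_0)\le0$. Expand $s(z_j)-s(x_0)$ if $\nu\ge0$, and $s(x_0)-s(z_i)$ if $\nu<0$. In both cases the normal component contributes a non-positive term, so
$$a/4\le2H|\tau|+CH^2 .$$
On $Q$, the derivative of $s$ in the direction of $\tau$ is therefore at least $a/(8H)-CH$. For large $C_1$ this is at least $a/(16H)$. Integrating along these lines bounds the integral over $Q$ by $CH^{d-2}(\sigma^2/a)(H/a)$. Summing over the facets proves (14).

*Proof of (15).* Relabel so that $g_jg_k$ is the longest side of the triangle $g_ig_jg_k$. Let $(a,e_1,s_1)$ and $(b,e_2,s_2)$ be the quantities above for the pairs $(i,j)$ and $(i,k)$. The angle at $g_i$ is at least $60^\circ$, so $|e_1-e_2|\ge1$. Also
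$$w_iw_jw_k\le e^{-(a|s_1|+b|s_2|)/2\sigma^2},\qquad d_{ij}d_{ik}d_{jk}\le Cab(a+b).$$
It suffices to obtain the bound $C\sigma^4H^{d-1}/(ab(a+b))$. Put $\omega=|e_1+e_2|$.

*Case 1: $\omega\le(a+b)/(16\kappa H)$.* The event $|\sigma(e_1+e_2)\cdot V|>(a+b)/8$ has probability at most $C\sigma^4/H^4$. It contributes at most $C\sigma^4H^{d-4}$, which is enough since $a,b\le CH$.

On $K_{ijk}$ we have $|g(x)-g_i|\le2\kappa H$ and
$$s_1+s_2=(e_1+e_2)\cdot(g(x)-g_i+\sigma V)-(a+b)/2 .$$
Outside the above event, therefore, $|s_1+s_2|\ge(a+b)/4$. So at each $x$ one of $|s_1|,|s_2|$ is at least $(a+b)/8$. Where this holds for $s_2$, we have $e^{-b|s_2|/2\sigma^2}\le16\sigma^2/(b(a+b))$. By (16), the other factor integrates to at most $C\sigma^2H^{d-1}/a$. The remaining region is symmetric.

*Case 2: $\omega>(a+b)/(16\kappa H)$.* By Taylor's formula, $e_1$ and $e_2$ lie within $Ca$ and $Cb$ of the range of $Dg(z_i)$. Hence the orthonormal vectors
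$$f_1=(e_1+e_2)/\omega,\qquad f_2=(e_1-e_2)/|e_1-e_2|$$
lie within $CH$ of this range. The $2\times d$ matrix $W=(f_1,f_2)^TDg(z_i)$ thus has both singular values at least $c$.

On $K_{ijk}$, the map $\Phi=(f_1\cdot g,f_2\cdot g)$ satisfies $|D\Phi-W|\le CH$. On each two-dimensional slice of this convex set parallel to the row space of $W$, the map $\Phi$ is therefore injective with Jacobian at least $c$. Moreover, $(s_1,s_2)$ is an affine function of $\Phi$ whose determinant has modulus $\omega|e_1-e_2|/2\ge\omega/2$.

It follows that the image of Lebesgue measure on $K_{ijk}$ under $(s_1,s_2)$ has density at most $CH^{d-2}/\omega$. The integral is then at most $CH^{d-2}\sigma^4/(ab\omega)$, which gives the required bound. ■

Since $W_\infty(\mu,\pi)\le h$, a ball of radius $4H$ contains at most $CM$ particles, and at most $CLh$ particles lie within $2H$ of $\partial K$. So at most $CLM$ of the sets $K_{ij}$ are non-empty, and at most $CLhM$ of them meet $\partial K$. At most $CLM^2$ of the sets $K_{ijk}$ are non-empty. By (13) and (14),
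$$\sigma^{-2}\sum_{i<j}d_{ij}^2\,E\int_{K_{ij}}w_iw_j\,(dx+dS)\le CM^2.\tag{17}$$

### 4.3 The term $I_1$

On $\{\sigma\Lambda\le h\}$ we have $|\nabla\dot\ell|\le C(r+h)$. Write the covariance as a sum over pairs, and apply (12) to the pairs with $\max(r_i,r_j)\ge H$. This gives
$$|\mathrm{Cov}(\psi,\dot\ell)|\le CH\sum_{i<j}1_{K_{ij}}(x)\,d_{ij}^2w_iw_j+C\sigma^3 .$$
By (17), $|I_1|\le ChM^2$.

### 4.4 The term $I_2$

Put $\eta_{ij}(x)=p(x)(\psi_i-\psi_j)(R_i-R_j)$. The quantity to be bounded is the expectation, over $\{\sigma\Lambda\le h\}$, of
$$\sigma^{-2}\sum_{i<j}\int_K\eta_{ij}\,\partial_\theta(w_iw_j)\,dx,\tag{18}$$
where
$$\partial_\theta(w_iw_j)=\sigma^{-2}w_iw_j\sum_kw_k(\dot\ell_i+\dot\ell_j-2\dot\ell_k).$$
A direct bound fails as $\sigma\to0$, because changing $\theta$ moves the thin layer on which $w_iw_j$ is concentrated. We therefore differentiate along a vector field that follows this layer.

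Let $\chi$ be a smooth function with values in $[0,1]$, equal to 1 on $[0,1]$ and to 0 on $[2,\infty)$. Put $\chi_{ij}=\chi(r_i/H)\chi(r_j/H)$. Where $\chi_{ij}\ne1$ we have $\bar r:=\max(r_i,r_j,r_k)\ge H$, and
$$|\eta_{ij}(\dot\ell_i+\dot\ell_j-2\dot\ell_k)|\le C\bar r^5 .$$
By (12), inserting $\chi_{ij}$ in (18) changes it by $O(\sigma)$.

On $K_{ij}$ define
$$\xi(x)=\frac{\dot\ell_i-\dot\ell_j}{(z_i-z_j)\cdot Dg(x)^T(g_i-g_j)}\,(z_i-z_j).$$
The denominator is at least $cd_{ij}^2$, and its gradient in $x$ is $O(d_{ij}^2)$. The numerator is $O(Hd_{ij})$, and its gradient in $x$ is
$$Dg(x)^T(\dot g_i-\dot g_j)+D\dot g(x)^T(g_i-g_j)=O(d_{ij}).$$
Also $R_i-R_j=O(Hd_{ij})$, with gradient $-Dv(x)^T(g_i-g_j)=O(d_{ij})$. Hence, on $K_{ij}$,
$$|\xi|\le CH,\qquad |D\xi|\le C,\qquad |\eta_{ij}|\le CHd_{ij}^2,\qquad |\nabla\eta_{ij}|\le Cd_{ij}^2.\tag{19}$$
We now split $\partial_\theta=\xi\cdot\nabla_x+(\partial_\theta-\xi\cdot\nabla_x)$.

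*The transport part.* The divergence theorem gives
$$\int_K\chi_{ij}\eta_{ij}\,\xi\cdot\nabla_x(w_iw_j)\,dx=-\int_K\operatorname{div}(\chi_{ij}\eta_{ij}\xi)\,w_iw_j\,dx+\int_{\partial K}\chi_{ij}\eta_{ij}\,\xi\cdot n\,w_iw_j\,dS .$$
By (19) and $|\nabla\chi_{ij}|\le C/H$, both integrands are bounded by $CHd_{ij}^2w_iw_j1_{K_{ij}}$. By (17), this part contributes at most $ChM^2$ to $I_2$.

*The remaining part.* Let $q(z)=\dot\ell(z)-\xi\cdot Dg(x)^Tg(z)$. The field $\xi$ was chosen so that $q_i=q_j$. Therefore
$$(\partial_\theta-\xi\cdot\nabla_x)(w_iw_j)=2\sigma^{-2}w_iw_j\sum_{k\ne i,j}w_k(q_i-q_k).$$
We have $|\nabla q|\le C(r+H)$. Using $q_i=q_j$ once more,
$$|q_i-q_k|\le C(r_k+H)\min(d_{ik},d_{jk}).$$
For the terms with $r_k\ge H$, this gives $|\eta_{ij}(q_i-q_k)|\le Cr_k^5$. By (12), they contribute $O(\sigma)$ in total.

For the other terms, $x\in K_{ijk}$. By (15) and (19), each triple contributes at most
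$$C\sigma^{-4}\cdot Hd_{ij}^2\cdot H\min(d_{ik},d_{jk})\cdot\frac{\sigma^4H^{d-1}}{d_{ij}d_{ik}d_{jk}}=CH^{d+1}\frac{d_{ij}}{\max(d_{ik},d_{jk})}\le2CH^{d+1}.$$
There are at most $CLM^2$ such triples, so their total is at most $ChM^3$. This proves (11), and Theorem 2(b) follows from (9) and (10). ■
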